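# The Optimal Number of Constraint Evaluations for Online Variational Inequalities over a Smooth Level Set

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how often an algorithm must evaluate the constraint when the feasible set is a bounded level set of a smooth convex function with a known Slater point. The underlying mapping is bounded, is evaluated once per iteration and may change at every iteration. All iterates must be feasible. Let $K$ and $\mu\le1$ be the normalized smoothness and strong convexity constants of the constraint. Over $T$ iterations, regret of the optimal order $\sqrt T$ is attained with $O(K\sqrt T)$ evaluations of the constraint and its gradient, and with $O((K/\mu)\ln T)$ evaluations if $\mu>0$. The earlier bounds known to us are at least linear in $T$. In an infinite-dimensional Hilbert space we prove matching lower bounds for all randomized algorithms. For $K\ge128$, sufficiently small $\varepsilon$ and $T\ge64\varepsilon^{-2}$, average regret $\varepsilon$ costs $\Theta(\min\{K/\varepsilon,\sqrt K\,\varepsilon^{-3/2}\})$ evaluations if $\mu=0$, and $\Theta((K/\mu)\ln(1/\varepsilon))$ if $\mu>0$. The lower bounds also hold for a single pseudomonotone variational inequality whose mapping can be evaluated only on the feasible set.

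**Keywords** variational inequality; two-subgradient extragradient algorithm; regret; oracle complexity; Hilbert space

**MR(2020) Subject Classification** 65K15; 47J20; 90C60; 68W27

## 1. Introduction

Let $H$ be a real Hilbert space, $c:H\to\mathbb R$ be a smooth convex function and $C=\{x\in H:c(x)\le0\}$. The variational inequality problem for a mapping $F$ asks for $x^*\in C$ with

$$\langle F(x^*),u-x^*\rangle\ge0,\quad\forall u\in C.\tag{1.1}$$

Much of the work on projection algorithms for (1.1) aims at making an iteration cheaper. Korpelevich's algorithm [1] uses two values of $F$ and two projections onto $C$. Censor, Gibali and Reich [2] replaced one projection by a projection onto a half-space. He and Wu [3] replaced the other by linearizing $c$, following Fukushima [4]. Chen and Ye [5] then removed one value of $F$ by Popov's device [6, 7]. Their modified two-subgradient extragradient algorithm (MTSEGA for short) is

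$$\begin{cases}y_n=P_{C_n}(x_n-\lambda F(y_{n-1})),\\ x_{n+1}=P_{T_n}(x_n-\lambda F(y_n)),\end{cases}\tag{1.2}$$

where $C_n=\{x:c(x_n)+\langle c'(x_n),x-x_n\rangle\le0\}$ and $T_n$ is an explicit half-space. For monotone and $L$-Lipschitz $F$, it converges weakly when $\lambda<\min\{\frac1{L+2K},\frac1{3L}\}$. Here $K=K_1K_2$, where $K_1$ is the Lipschitz constant of $c'$ and $\|F\|\le K_2\|c'\|$ is assumed on $\partial C$.

Apart from the single value of $F$, one expensive operation is left in (1.2): the evaluation of $c$ and $c'$ at every iteration. This paper asks how many of these evaluations are necessary.

An algorithm with one value of the mapping per iteration can be used when the mapping changes with time, as in a repeated game. We study the question in this online setting. At iteration $t$ the algorithm chooses $y_t\in C$ and receives $g_t=F_t(y_t)$. Its *regret* is

$$R_T=\sup_{u\in C}\sum_{t=1}^T\langle g_t,y_t-u\rangle.\tag{1.3}$$

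If $F_t=F$ is monotone on $C$, the average $\bar y$ of the iterates solves (1.1) approximately, since

$$\sup_{u\in C}\langle F(u),\bar y-u\rangle\le R_T/T.\tag{1.4}$$

If the $F_t$ are gradients of convex losses, (1.3) bounds the regret of online convex optimization. With exact projections one has $R_T=O(\sqrt T)$ [8], and this order is optimal [9].

Levy and Krause [10] obtained the same order on smooth level sets without projecting onto $C$. For nonsmooth sets, see Mhammedi [11], Garber and Kretzu [12], and Hutchinson and Alizadeh [13]. In these works the bound on the number of calls to the constraint is at least linear in $T$. The algorithms of [14, 15] for Problem (1.1) also evaluate the constraint at every iteration.

For one fixed problem, and without requiring feasible iterates, sliding techniques [16, 17] do better. In particular, Wu, Luo and Ouyang [18] solve monotone Lipschitz problems to accuracy $\varepsilon$ with $O(\varepsilon^{-1/2})$ constraint gradients. We know of no sublinear bound that is compatible with optimal regret, and of no matching lower bound.

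Our results are as follows. They are stated in the normalization of Assumption 2.2, which requires bounded $C$, bounded $F_t$ and a known Slater point.

1. Regret $\sqrt{2T}$ is attained with $O(K\sqrt T)$ constraint evaluations in total. If $c$ is $\mu$-strongly convex, $O((K/\mu)\ln T)$ evaluations suffice (Theorem 3.3).
2. Let $\dim H=\infty$, $K\ge128$, $\varepsilon$ be sufficiently small and $T\ge64\varepsilon^{-2}$. The least number of evaluations that guarantees expected regret at most $\varepsilon T$ is, up to absolute constants,
$$\min\Big\{\frac K\varepsilon,\frac{\sqrt K}{\varepsilon^{3/2}}\Big\}\quad\text{if }\mu=0,\qquad\frac K\mu\ln\frac1\varepsilon\quad\text{if }\mu>0$$
(Theorem 4.4). Thus the accelerated orders $\sqrt{K/\varepsilon}$ and $\sqrt{K/\mu}\,\ln(1/\varepsilon)$ of smooth convex optimization cannot be attained online.
3. The same lower bounds hold for finding an $\varepsilon$-solution of one pseudomonotone problem (1.1), with any prescribed finite number of evaluations of $F$ in $C$.

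Our first algorithm uses the inner balls of Auslender, Shefi and Teboulle [19], the lazy projection of dual averaging [20], and predictions as in [6, 21]. The new ingredient is the rule for replacing a ball, together with its potential function. The second algorithm uses accelerated linearization of the constraint, as in Zhang and Lan [17]. The lower bounds combine many short copies of Nesterov's chain function [22], flattened near zero as in [23].

Section 2 fixes the model. Section 3 presents the algorithms and their analysis, and Section 4 proves the lower bounds. Section 5 contains some remarks.

## 2. Preliminaries

We write $P_X$ for the metric projection onto $X$ and $s_+=\max\{s,0\}$. A mapping $F$ is *pseudomonotone* if $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$. An *$\varepsilon$-solution* of (1.1) is a point $y\in C$ with $\langle F(y),y-u\rangle\le\varepsilon$ for all $u\in C$.

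**Lemma 2.1** ([24]) *Let $X\subseteq H$ be nonempty, closed and convex. Then $P_X$ is monotone and nonexpansive, and*
$$\|z-w\|^2\ge\|P_X(w)-w\|^2+\|z-P_X(w)\|^2,\quad\forall z\in X,\ w\in H.$$

**Assumption 2.2** *Numbers $K\ge2$ and $\mu\in[0,1]$ are given, and the following hold.*

*(A1) The function $c$ is differentiable and, for all $a,x\in H$,*
$$\tfrac\mu2\|x-a\|^2\le c(x)-c(a)-\langle c'(a),x-a\rangle\le\tfrac K2\|x-a\|^2.$$

*(A2) $c(0)\le-1$, and $\|x\|\le1$ for all $x\in C$.*

*(A3) The mappings $F_t:C\to H$ satisfy $\|F_t(x)\|\le1$.*

**Remark 2.3** The constants equal to 1 are a normalization. Suppose that $c'$ is $K_1$-Lipschitz, $c(\hat x)\le-\varsigma<0$, $C$ lies within distance $D$ of $\hat x$, and $\|F_t\|\le G$. After translation and scaling, Assumption 2.2 holds with $K=K_1D^2/\varsigma$, and regret is measured in units of $GD$.

For $x\in\partial C$, convexity and (A2) give $\|c'(x)\|\ge\langle c'(x),x\rangle\ge1$. So the boundary condition of [5] holds with $K_2=1$, and our $K$ plays the role of the constant $K$ in MTSEGA.

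**Definition 2.4** *A method with budget $Q$ knows $K,\mu,T$ and has a random seed. It makes requests one at a time, each a measurable function of the seed and the earlier answers. A request is either*

*(i) a constraint evaluation at any $x\in H$, answered by $(c(x),c'(x))$, or*

*(ii) the next iterate $y_t$, answered by $F_t(y_t)$.*

*Whatever the answers are, it makes at most $Q$ requests of the first kind and $T$ of the second. The method is feasible if all $y_t$ lie in $C$ whenever Assumption 2.2 holds. We denote by $Q^*=Q^*(K,\mu,\varepsilon,T)$ the least budget of a feasible method that has $\mathbb E R_T\le\varepsilon T$ for all $c$ and all Borel mappings $F_1,\dots,F_T$ satisfying Assumption 2.2.*

One evaluation at $a\in C$ determines the closed ball $B(a)$ with center and radius

$$o(a)=a-\frac{c'(a)}K,\qquad\rho(a)=\frac1K\sqrt{\|c'(a)\|^2-2Kc(a)}.$$

As for a half-space, the projection onto it is explicit.

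**Lemma 2.5** *Assume (A1) and (A2), and let $a\in C$.*

*(i) $a\in B(a)\subseteq C$ and $\rho(a)\ge1/K$.*

*(ii) Let $w\in H$, $x=P_{B(a)}(w)$ and $\theta=(\|w-o(a)\|/\rho(a)-1)_+$. Then, for all $u\in H$,*
$$\|u-w\|^2-\|x-w\|^2\ge(1+\theta)\|u-x\|^2-\theta\Big(1-\frac\mu K\Big)\|u-a\|^2-\frac{2\theta}Kc(u).$$

**Proof** Write $o=o(a)$, $\rho=\rho(a)$ and
$$q(u)=c(a)+\langle c'(a),u-a\rangle+\tfrac K2\|u-a\|^2=\tfrac K2(\|u-o\|^2-\rho^2).$$
By (A1),
$$c(u)\le q(u)\le c(u)+\tfrac{K-\mu}2\|u-a\|^2.\tag{2.1}$$
Since $B(a)=\{q\le0\}$ and $q(a)=c(a)$, we get $a\in B(a)\subseteq C$.

Put $s=\|c'(a)\|$. If $s\ge1$, then $K\rho\ge1$. Otherwise, $-1\ge c(0)\ge c(a)-s$ gives $K^2\rho^2\ge s^2+2(1-s)\ge1$. This proves (i).

For (ii), note that $w-x=\theta(x-o)$, and that $\|x-o\|=\rho$ if $\theta>0$. Hence
$$\|u-w\|^2-\|x-w\|^2=\|u-x\|^2-2\theta\langle x-o,u-x\rangle=(1+\theta)\|u-x\|^2-\frac{2\theta}Kq(u).$$
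Now apply (2.1). □

## 3. Algorithms and their regret

Assumption 2.2 is in force throughout this section. The algorithms are deterministic, and $H$ may have any dimension.

The first algorithm accumulates its steps in a point $w$ and uses the projection of $w$ onto the current ball. It evaluates the constraint again only when $w$ is far from that ball. Put
$$\theta_k=(1-\mu/K)^{1-k},\quad k\ge0.$$
For $\mu=0$, the rule is to keep a ball until $w$ is two radii from its center.

**Algorithm 3.1** Initialization: choose $\lambda>0$, set $k=1$ and $w=a_1=0$, and evaluate $c,c'$ at $a_1$. At all times, the *current point* is $x=P_{B(a_k)}(w)$.

Procedure Move$(g)$: set $r=1$, and repeat the following pass while $r>0$.

(a) Let $s$ be the least number in $(0,r]$ such that
$$\|w-s\lambda g-o(a_k)\|=(1+\theta_k)\rho(a_k),\tag{3.1}$$
and let $s=r$ if there is none. Set $w\leftarrow w-s\lambda g$ and $r\leftarrow r-s$.

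(b) If (3.1) was attained, set $a_{k+1}=P_{B(a_k)}(w)$ and evaluate $c,c'$ at $a_{k+1}$. Then set $w\leftarrow a_{k+1}$ and $k\leftarrow k+1$.

Iterative Steps: for $t=1,\dots,T$, given a prediction $h_t\in H$, proceed as follows.

Step 1. Call Move$(h_t)$ and let $y_t$ be the current point.

Step 2. Receive $g_t=F_t(y_t)$ and call Move$(g_t-h_t)$.

By Lemma 2.5 (i), all $a_k$ and $y_t$ lie in $C$, and (b) does not change the current point. Every pass starts with $\|w-o(a_k)\|<(1+\theta_k)\rho(a_k)$. For $u\in C$, we attach to each state of the algorithm the quantity

$$\Phi(u)=\frac12\Big(\theta_{k-1}\|u-a_k\|^2+\|u-w\|^2-\|x-w\|^2\Big)-\frac{c(u)}K\sum_{j=1}^{k-1}\theta_j.$$

**Lemma 3.2** *Let $u\in C$.*

*(i) Initially $\Phi(u)\le1$. At all times $\Phi(u)\ge-\frac{c(u)}K\sum_{j=1}^{k-1}\theta_j\ge0$.*

*(ii) A call Move$(g)$ ends after a finite number $m$ of passes, and $m\le2$ if $K\lambda\|g\|\le1$.*

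*(iii) Suppose that the call takes the current point from $z$ to $z^+$ and $\Phi(u)$ to $\Phi^+(u)$. Then $\|z^+-z\|\le\lambda\|g\|$ and*
$$\lambda\langle g,z^+-u\rangle+\frac1{2m}\|z^+-z\|^2\le\Phi(u)-\Phi^+(u),\tag{3.2}$$
$$\lambda\langle g,z-u\rangle-\frac{\lambda^2}2\|g\|^2\le\Phi(u)-\Phi^+(u).\tag{3.3}$$

**Proof** (i) Initially $\Phi(u)=\frac12(1+\theta_0)\|u\|^2\le1$. At all times, the number $\theta$ of Lemma 2.5 (ii) lies in $[0,\theta_k]$. Since $\theta_k(1-\mu/K)=\theta_{k-1}$ and $c(u)\le0$, that lemma shows that the bracket in $\Phi(u)$ is nonnegative.

(ii) After (b), the point $w$ lies in the new ball. It must travel at least $\theta_k\rho(a_k)\ge1/K$ before (3.1) is attained again. The total travel in (a) during the call is $\lambda\|g\|$, and the first pass has $s>0$. Both claims follow.

(iii) Just before (b) is carried out we have $\theta=\theta_k$, so Lemma 2.5 (ii) gives
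$$\Phi(u)\ge\frac{1+\theta_k}2\|u-x\|^2-\frac{c(u)}K\sum_{j=1}^{k}\theta_j.$$
The right side is the value of $\Phi(u)$ just after (b). Thus (b) does not increase $\Phi(u)$.

Let pass $i$ use the number $s_i$ and take the current point from $z_{i-1}$ to $z_i$. Then $z_0=z$, $z_m=z^+$ and $\sum s_i=1$. Let $w$ and $w^+=w-s_i\lambda g$ be the values before and after (a) in this pass. By Lemma 2.1,
$$\begin{aligned}\|u-w\|^2-\|z_{i-1}-w\|^2&\ge\|u-w\|^2-\|z_i-w\|^2+\|z_i-z_{i-1}\|^2\\&=\|u-w^+\|^2-\|z_i-w^+\|^2+2\lambda s_i\langle g,z_i-u\rangle+\|z_i-z_{i-1}\|^2.\end{aligned}$$
Summing over the passes, we obtain
$$\sum_{i=1}^m\Big(\lambda s_i\langle g,z_i-u\rangle+\frac12\|z_i-z_{i-1}\|^2\Big)\le\Phi(u)-\Phi^+(u).\tag{3.4}$$

The projection is monotone, so $\langle g,z_i\rangle$ is nonincreasing in $i$. With the Cauchy–Schwarz inequality, (3.4) then gives (3.2).

The projection is nonexpansive, so $\|z_i-z_{i-1}\|\le\lambda s_i\|g\|$. This gives $\|z^+-z\|\le\lambda\|g\|$. Together with Young's inequality it also gives
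$$\lambda s_i\langle g,z_0-z_i\rangle-\frac12\|z_i-z_{i-1}\|^2\le\lambda^2\|g\|^2\Big(s_i\sum_{j<i}s_j+\frac{s_i^2}2\Big).$$
The right sides sum to $\lambda^2\|g\|^2/2$. Adding these inequalities to (3.4) proves (3.3). □

For $s>0$, put
$$N(s)=1+Ks\quad\text{if }\mu=0,\qquad N(s)=1+\frac{2K}\mu\ln(1+\mu s)\quad\text{if }\mu>0.$$

**Theorem 3.3** *Let Assumption 2.2 hold and run Algorithm 3.1.*

*(i) For any $\lambda>0$ and any predictions,*
$$R_T\le R:=\frac1\lambda+\frac\lambda2\sum_{t=1}^T\|g_t-h_t\|^2,$$
*and at most $N(\lambda(T+R))$ constraint evaluations are made.*

*(ii) Let $0<\varepsilon\le1$, $T\ge2\varepsilon^{-2}$, $h_t=0$ and $\lambda=2/(\varepsilon T)$. Then $R_T\le\varepsilon T$, with at most $N(4/\varepsilon)$ evaluations. In particular, for $T\ge2$, regret $\sqrt{2T}$ is attained with at most $N(\sqrt{8T})$ evaluations.*

*(iii) Let $F_t=F$ be $L$-Lipschitz on $C$, $h_1=0$, $h_t=g_{t-1}$ for $t\ge2$, and $\lambda\le\min\{\frac1{3L},\frac1K\}$. Then $R_T\le2/\lambda$ for every $T$, with at most $N(\lambda T+2)$ evaluations.*

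**Proof** (i) Let $x_t$ be the current point at the start of iteration $t$, let $m_t$ be the number of passes in Step 1, and put $d_t=\lambda\|g_t-h_t\|$. Apply (3.2) to Step 1 and (3.3) to Step 2, sum over $t$, and use Lemma 3.2 (i). If $k$ is the final index, then for all $u\in C$,
$$\lambda\sum_{t=1}^T\langle g_t,y_t-u\rangle-\frac{c(u)}K\sum_{j=1}^{k-1}\theta_j\le1+\frac12\sum_{t=1}^Td_t^2-\sum_{t=1}^T\frac{\|y_t-x_t\|^2}{2m_t}.\tag{3.5}$$
The right side is at most $\lambda R$, so $R_T\le R$.

Now take $u=0$. Since $c(0)\le-1$ and $\langle g_t,y_t\rangle\ge-1$, we get
$$\sum_{j=1}^{k-1}\theta_j\le Ks,\qquad s=\lambda(T+R).$$
The number of evaluations is $k$. If $\mu=0$, then $k\le1+Ks$. If $\mu>0$, then $\theta_j\ge(1+\mu/K)^{j-1}$, and so $(1+\mu/K)^{k-1}\le1+\mu s$. Since $\ln(1+\mu/K)\ge\mu/(2K)$, we again have $k\le N(s)$.

(ii) Here $R\le\varepsilon T/2+1/\varepsilon\le\varepsilon T$ and $\lambda(T+R)\le4/\varepsilon$. For the last claim take $\varepsilon=\sqrt{2/T}$.

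(iii) Lemma 3.2 gives $m_t\le2$ and $\|x_t-y_{t-1}\|\le d_{t-1}$. Hence, for $t\ge2$,
$$d_t^2\le\lambda^2L^2\|y_t-y_{t-1}\|^2\le\tfrac29\big(\|y_t-x_t\|^2+d_{t-1}^2\big).$$
As $d_1\le1$, summation gives $\sum d_t^2\le\frac97+\frac27\sum\|y_t-x_t\|^2$. So the right side of (3.5) is at most 2, and the proof of (i) applies with $R=2/\lambda$. □

Part (iii) is the counterpart of MTSEGA. Suppose that $F$ is also monotone on $C$ and that $\mu>0$. By (1.4), accuracy $\varepsilon$ then costs $O((L+K)/\varepsilon)$ values of $F$, all taken in $C$, and only $O((K/\mu)\ln(2/\varepsilon))$ constraint evaluations.

When $K\varepsilon>1$, it is better to make the evaluations in groups. The next algorithm does this with projections onto the half-spaces
$$C(p)=\{x\in H:c(p)+\langle c'(p),x-p\rangle\le0\}\supseteq C.$$

**Algorithm 3.4** Initialization: choose integers $n\ge1$ and $1\le J\le T$, and a number $\beta\ge0$. Put
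$$\alpha_i=\frac i{2K},\qquad A_i=\frac{i(i+1)}{4K},\qquad b_i=1+\beta A_i.$$
Divide the iterations into $J$ consecutive blocks of length at most $m=\lceil T/J\rceil$. Set $a^0=y^0=0$.

Procedure Update$(a,s)$: set $z_0=\bar z_0=a$. For $i=1,\dots,n$, compute
$$p_i=\frac{A_{i-1}\bar z_{i-1}+\alpha_iz_{i-1}}{A_i},\quad z_i=P_{C(p_i)}\Big(\frac{b_{i-1}z_{i-1}+\alpha_i(\beta a-s)}{b_i}\Big),\quad\bar z_i=\frac{A_{i-1}\bar z_{i-1}+\alpha_iz_i}{A_i}.$$
Put $\sigma=\frac1{2A_n}\sum_{i=1}^n\|z_i-z_{i-1}\|^2$, and return $a^+=z_n$ and $y^+=\bar z_n/(1+\sigma)$.

Iterative Steps: for $k=1,\dots,J$, proceed as follows.

Step 1. Use $y_t=y^{k-1}$ throughout block $k$, and put $s^k=\frac1m\sum_{t\in\text{block }k}g_t$.

Step 2. Compute $(a^k,y^k)=\text{Update}(a^{k-1},s^k)$.

**Lemma 3.5** *In Update$(a,s)$, let $\|s\|\le1$, $d=\|\bar z_n-a\|$ and $\Gamma=b_n/(2A_n)$. Then $y^+\in C$, $\|y^+-\bar z_n\|\le\sigma$, $\|y^+-a^+\|\le d+\sigma$, and*
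$$\langle s,\bar z_n-u\rangle+\frac\beta2d^2+\sigma\le\Gamma\big(\|u-a\|^2-\|u-a^+\|^2\big),\quad\forall u\in C.\tag{3.6}$$

**Proof** Let $\varphi(x)=\langle s,x\rangle+\frac\beta2\|x-a\|^2$. The point $z_i$ minimizes the $b_i$-strongly convex function $\alpha_i\varphi+\frac{b_{i-1}}2\|\cdot-z_{i-1}\|^2$ over $C(p_i)$. Since $b_{i-1}\ge1$, for $u\in C$ we have
$$\alpha_i(\varphi(z_i)-\varphi(u))+\tfrac12\|z_i-z_{i-1}\|^2\le\tfrac{b_{i-1}}2\|u-z_{i-1}\|^2-\tfrac{b_i}2\|u-z_i\|^2.$$
Sum over $i$, divide by $A_n=\sum\alpha_i$, and use the convexity of $\varphi$. This gives (3.6).

Let $l_i$ be the linearization of $c$ at $p_i$. We have $\bar z_i-p_i=\alpha_i(z_i-z_{i-1})/A_i$ and $K\alpha_i^2\le A_i$. Therefore
$$\begin{aligned}A_ic(\bar z_i)&\le A_{i-1}l_i(\bar z_{i-1})+\alpha_il_i(z_i)+\tfrac12\|z_i-z_{i-1}\|^2\\&\le A_{i-1}c(\bar z_{i-1})+\tfrac12\|z_i-z_{i-1}\|^2.\end{aligned}$$
Hence $c(\bar z_n)\le\sigma$, and $c(y^+)\le(c(\bar z_n)+\sigma c(0))/(1+\sigma)\le0$. It follows that $\|\bar z_n-y^+\|=\sigma\|y^+\|\le\sigma$.

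The left side of (3.6) is thus nonnegative for $u=y^+$. So $\|y^+-a^+\|\le\|y^+-a\|\le d+\sigma$. □

**Theorem 3.6** *Let Assumption 2.2 hold, $1/K\le\varepsilon\le1$ and $T\ge64\varepsilon^{-2}$. Take $J=\lceil64\varepsilon^{-2}\rceil$, $n=\lceil\sqrt{K\varepsilon}\rceil$ and $\beta=2\sqrt J$. Then Algorithm 3.4 is feasible, has $R_T\le\varepsilon T$, and makes at most $130\sqrt K\,\varepsilon^{-3/2}$ constraint evaluations.*

**Proof** Feasibility follows from Lemma 3.5. Let $\bar z^k,d_k,\sigma_k$ be the values of $\bar z_n,d,\sigma$ in the $k$-th update, and put $d_0=\sigma_0=0$. The lemma gives $\|y^{k-1}-\bar z^k\|\le d_{k-1}+\sigma_{k-1}+d_k$. By (3.6), for $u\in C$,
$$\begin{aligned}\sum_{k=1}^J\langle s^k,y^{k-1}-u\rangle&\le\sum_{k=1}^J\big(\langle s^k,\bar z^k-u\rangle+\sigma_k+2d_k\big)\\&\le\Gamma+\sum_{k=1}^J\Big(2d_k-\frac\beta2d_k^2\Big)\le\Gamma+\frac{2J}\beta.\end{aligned}$$
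Here $\Gamma\le\beta/2+2K/n^2\le\sqrt J+2/\varepsilon$ and $m\le2T/J$. Hence
$$R_T\le\frac{2T}J\Big(2\sqrt J+\frac2\varepsilon\Big)\le\varepsilon T.$$
The number of evaluations is $nJ\le2\sqrt{K\varepsilon}\cdot65\varepsilon^{-2}$. □

For one constant mapping $F\equiv s$, Lemma 3.5 with $a=0$ and $\beta=0$ yields an $\varepsilon$-solution after $\lceil\sqrt{2K/\varepsilon}\,\rceil$ evaluations. We show next that this acceleration is lost for changing mappings and for pseudomonotone mappings.

## 4. Lower bounds

In this section $H$ is infinite-dimensional, $K\ge18$ and $\nu=K/8$. We build a constraint with $J$ hidden parts. The mappings reveal the parts one after another, and exploring each part costs $n$ evaluations.

Fix integers $n,J\ge1$ and numbers $r_1\ge\dots\ge r_J>0$. Put
$$\gamma_k=\frac{\nu r_k}{n^2},\qquad\delta_k=\gamma_kr_k,\qquad\tau=\frac{r_J}{24n^{3/2}},$$
and suppose that
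$$\sum_{k=1}^Jr_k^2\le\frac18,\qquad\gamma_1\le1,\qquad\mu\sum_{j\ge k}r_j^2\le\frac{\delta_k}8\quad(1\le k\le J).\tag{4.1}$$

Fix a unit vector $e$. Let $v_{k,i}$, for $1\le k\le J$ and $0\le i\le n$, be orthonormal vectors orthogonal to $e$, to be chosen later. For $x\in H$, write $\xi_{k,i}=\langle x,v_{k,i}\rangle$ and $x^\perp=x-\langle x,e\rangle e$. With $Z=\{x:x\perp e,\ \|x\|\le\frac12\}$, define
$$f_k(x)=\frac\nu2\Big[(\xi_{k,0}-r_k)_+^2+\Big(\frac{\xi_{k,0}}{\sqrt n}-\xi_{k,1}-2\tau\Big)_+^2+\sum_{i=2}^n(\xi_{k,i-1}-\xi_{k,i}-2\tau)_+^2\Big],$$
$$c(x)=-1+4\operatorname{dist}(x,Z)^2+\frac\mu2\|x^\perp\|^2+\sum_{k=1}^Jf_k(x).\tag{4.2}$$

The comparison point is $u=\zeta e+\sum_ku_k$, where
$$\zeta=\frac12\Big(1-\mu\sum_kr_k^2\Big)^{1/2},\qquad u_k=r_k\Big(v_{k,0}+\frac1{\sqrt n}\sum_{i=1}^nv_{k,i}\Big).$$
Finally, put
$$p_k=-8\zeta e-\mu\sum_{j<k}u_j-\gamma_kv_{k,0},\qquad\ell_k(x)=\langle p_k,x-u\rangle.$$
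We order the pairs $(k,i)$ lexicographically. The number $\langle p_k,u\rangle$ does not depend on the choice of the orthonormal vectors. Hence $\ell_k$ involves no vector after $v_{k,0}$.

**Lemma 4.1** *Under (4.1), the function (4.2) satisfies (A1) and (A2), $u\in C$, and $\|p_k\|\le5$. Moreover, for every $y\in C$,*
$$\ell_k(y)\ge-\delta_k,\qquad\text{and}\qquad\ell_k(y)\ge\frac{\delta_k}4\quad\text{if }|\langle y,v_{k,n}\rangle|\le\tau.\tag{4.3}$$

**Proof** The squares of the linear forms appearing in $\sum f_k$ add up to at most $4\|x\|^2$. So $c'$ is Lipschitz with constant $8+\mu+4\nu\le K$. Since $\operatorname{dist}(x,Z)^2=\langle x,e\rangle^2+\operatorname{dist}(x^\perp,Z)^2$, the function $c$ is $\mu$-strongly convex. Thus (A1) holds.

We have $c(0)=-1$, and every point of $C$ is within distance $\frac12$ of $Z$. Thus (A2) holds. From $\|u_k\|^2=2r_k^2$ we get $u^\perp\in Z$. Also $f_k(u)=0$, so $c(u)=0$. Further, $\|p_k\|^2\le16+\frac14+1$.

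Let $y\in C$, let $\xi_{k,i}$ denote its coordinates, and put $U=\sum_{j<k}u_j$. By convexity,
$$4\langle y,e\rangle^2\ge4\zeta^2+8\zeta\langle e,y-u\rangle,\qquad\tfrac12\|y^\perp\|^2\ge\tfrac12\|U\|^2+\langle U,y-u\rangle.$$
Inserting these inequalities in $c(y)\le0$ gives
$$\langle8\zeta e+\mu U,y-u\rangle+f_k(y)\le\mu\sum_{j\ge k}r_j^2\le\frac{\delta_k}8.$$
Consequently,
$$\ell_k(y)\ge f_k(y)+\gamma_k(r_k-\xi_{k,0})-\frac{\delta_k}8.\tag{4.4}$$

We now use the inequality $\frac b2s_+^2\ge\gamma s-\frac{\gamma^2}{2b}$, valid for $b,\gamma>0$. Applied to the first term of $f_k$, it gives $f_k(y)\ge\gamma_k(\xi_{k,0}-r_k)-\delta_k/2$. This proves the first part of (4.3).

Suppose that $|\xi_{k,n}|\le\tau$. The arguments of the other $n$ terms of $f_k$ then add up to at least $\xi_{k,0}/\sqrt n-3n\tau$. Since $3n^{3/2}\tau\le r_k/8$, convexity gives
$$f_k(y)\ge\frac\nu{2n^2}\Big(\xi_{k,0}-\frac{r_k}8\Big)_+^2\ge\gamma_k\xi_{k,0}-\frac{\delta_k}8-\frac{\delta_k}2.$$
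With (4.4), this proves the second part. □

In the next lemma we number the vectors $v_{k,i}$ in their order as $v_1,\dots,v_M$. A *rule of level $j$* is a formula that answers a request by a continuous function of the requested point, and that involves none of $v_{j+1},\dots,v_M$.

**Lemma 4.2** *Fix a method, a finite list of rules and $\eta>0$. There are orthonormal vectors $v_1,\dots,v_M\perp e$ and a set of seeds of probability at least $1-\eta$ on which the following holds. If all answers so far agree with listed rules of level at most $j$, then the next requested point $x$ satisfies $|\langle x,v_q\rangle|\le\tau$ for every $q>j$.*

**Proof** Suppose that $v_1,\dots,v_{q-1}$ have been chosen. There are finitely many sequences of fewer than $Q+T$ listed rules of level less than $q$. Answering the method by such a sequence determines a random next point $x$. We put $x=0$ if the method has stopped or a rule does not fit the kind of request.

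Take an orthonormal sequence $\{e_i\}$ orthogonal to $e,v_1,\dots,v_{q-1}$. By Bessel's inequality, $\langle x,e_i\rangle\to0$ for every seed. Hence, for some $i$, all these finitely many points satisfy $|\langle x,e_i\rangle|\le\tau$ with probability at least $1-\eta/M$. Put $v_q=e_i$. Intersecting the $M$ events completes the proof. □

**Lemma 4.3** *Assume (4.1). Fix $\eta>0$ and a feasible method with budget $Q\le nJ/10$.*

*(i) If $T\ge J$, there are a function $c$ and constant mappings $F_1,\dots,F_T$ satisfying Assumption 2.2 such that $R_T\ge T\delta_J/80$ with probability at least $1-\eta$.*

*(ii) For any $T$, there are a function $c$ and a Lipschitz pseudomonotone mapping $F_t=F$ satisfying Assumption 2.2, and a point $u\in C$, such that with probability at least $1-\eta$,*
$$\langle F(y_t),y_t-u\rangle\ge\delta_J/40,\quad t=1,\dots,T.$$

**Proof** In both parts we use (4.2) and choose the vectors by Lemma 4.2. We work on the set of seeds provided by that lemma. We label levels by pairs and write $(0,n)$ for level 0. We say that an answer has a given level if it agrees with a listed rule of that level.

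For constraint evaluations, the rule of level $(k,i)$ returns the value and gradient of (4.2) after deleting every squared term that involves a vector after $v_{k,i}$. A squared term in $f_k$ vanishes, together with its gradient, if all its coordinates have absolute value at most $\tau$. Therefore:

(∗) If all answers so far have level at most $(k,i)$, then the answer to a constraint evaluation has level at most $(k,\min\{i+1,n\})$.

(i) Form $J$ consecutive blocks of $m=\lfloor T/J\rfloor$ iterations. Put
$$F_t\equiv\frac{\delta_J}{5\delta_k}\,p_k$$
in block $k$, and $F_t\equiv0$ after the last block. These are the listed rules for iterates, and the rule of block $k$ has level $(k,0)$. Charge each constraint evaluation to the block of the next iterate, if there is one.

By (∗) and induction, all answers before block $k$ have level at most $(k-1,n)$. After $i$ evaluations charged to block $k$, all answers have level at most $(k,\min\{i,n\})$. So if fewer than $n$ evaluations are charged to block $k$, every iterate in it satisfies $|\langle y_t,v_{k,n}\rangle|\le\tau$.

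At most $J/10$ blocks are charged $n$ or more evaluations. By (4.3),
$$R_T\ge\frac{m\delta_J}5\Big(\frac{9J}{10}\cdot\frac14-\frac J{10}\Big)=\frac{mJ\delta_J}{40}\ge\frac{T\delta_J}{80}.$$

(ii) Put $\omega=\delta_J/32\le1/32$ and $\kappa=\omega/11$. Define
$$\phi(s)=\begin{cases}0,&s\le-\omega,\\(s+\omega)^2/(4\omega),&|s|\le\omega,\\s,&s\ge\omega,\end{cases}\qquad S(s,t)=t+\phi(s-t).$$
The function $S$ is convex and nondecreasing in each variable, and $0\le S(s,t)-\max\{s,t\}\le\omega/4$. Hence the functions
$$\Psi_J=\ell_J-6\omega,\qquad\Psi_k=S(\ell_k-6\omega,\ \kappa\Psi_{k+1})\quad(k<J)$$
are convex. Their gradients are bounded and Lipschitz, and for $k<J$,
$$\Psi_k'=\pi_kp_k+(1-\pi_k)\kappa\Psi_{k+1}',\qquad\pi_k=\phi'(\ell_k-6\omega-\kappa\Psi_{k+1})\in[0,1].$$

Thus $\Psi_1'=\sum_jw_jp_j$ with $w_j\ge0$ and $\sum_jw_j\ge\kappa^{J-1}$. Since $\langle p_j,e\rangle=-8\zeta$ for all $j$, the norm $\|\Psi_1'\|$ is bounded away from zero. Put
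$$F=\Psi_1'/\|\Psi_1'\|.$$
This mapping is Lipschitz. It is pseudomonotone, because it is a pointwise positive multiple of a monotone mapping.

Let $F^{(k)}$ be obtained in the same way with the recursion started at $k$ instead of $J$, keeping $\omega$ and $\kappa$. The $F^{(k)}$ are the listed rules for iterates, and $F^{(k)}$ has level $(k,0)$.

On $C$ we have $|\ell_k|\le10$. Induction gives $|\Psi_k|\le11$, and hence $|\kappa\Psi_k|\le\omega$. Let $y\in C$ and $\ell_k(y)\ge8\omega$. Then $\Psi_k(y)=\ell_k(y)-6\omega$ and $\Psi_k'(y)=p_k$. So $F(y)=F^{(k)}(y)$, and $w_j=0$ for $j>k$. If $j<k$ and $\ell_j(y)\le4\omega$, then $\pi_j=0$ and $w_j=0$. Consequently,
$$\langle F(y),y-u\rangle=\frac{\sum_jw_j\ell_j(y)}{\|\sum_jw_jp_j\|}\ge\frac{4\omega}5=\frac{\delta_J}{40}.\tag{4.5}$$

At any moment, write the number of constraint evaluations made so far as $(k-1)n+i$ with $0\le i<n$. We have $k\le J$ because $Q<nJ$. We claim that all answers so far have level at most $(k,i)$.

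A constraint evaluation preserves the claim, by (∗). If the next request is an iterate $y$, then $|\langle y,v_{k,n}\rangle|\le\tau$, and (4.3) gives $\ell_k(y)\ge\delta_k/4\ge8\omega$. The answer is then $F^{(k)}(y)$, so the claim is again preserved. In particular, (4.5) holds for every iterate. □

We can now prove the main theorem. The symbol $\asymp$ means equality up to absolute positive constants.

**Theorem 4.4** *Let $H$ be infinite-dimensional, $\varepsilon>0$ and $T\ge64\varepsilon^{-2}$.*

*(i) If $\mu=0$, $K\ge18$ and $\varepsilon\le1/1280$, then*
$$Q^*\asymp\min\Big\{\frac K\varepsilon,\ \frac{\sqrt K}{\varepsilon^{3/2}}\Big\}.$$

*(ii) If $0<\mu\le1$, $K\ge128$ and $\varepsilon\le(\mu/(20K))^2$, then*
$$Q^*\asymp\frac K\mu\ln\frac1\varepsilon.$$

*The upper bounds are attained by deterministic methods. The lower bounds hold already for sequences of constant mappings fixed in advance.*

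*(iii) There is an absolute constant $c_0>0$ with the following property in both cases. Let a feasible method have any finite horizon, and a budget at most $c_0$ times the displayed quantity. For every $\eta>0$, there is a Lipschitz pseudomonotone problem (1.1) satisfying Assumption 2.2 on which, with probability at least $1-\eta$, no iterate is an $\varepsilon$-solution.*

**Proof** The upper bound in (i) follows from Theorem 3.3 (ii) when $K\varepsilon\le1$, and from Theorem 3.6 otherwise. The upper bound in (ii) follows from Theorem 3.3 (ii).

For the lower bounds, put $\delta=160\varepsilon$. Suppose that (4.1) holds with $\delta_J\ge\delta$. Then $r_J=\delta_J/\gamma_J\ge\delta$, so $J\le1/(8\delta^2)\le T$.

Consider a feasible method with budget at most $nJ/10$. By Lemma 4.3 (i), there is an instance on which $R_T\ge2\varepsilon T$ with probability at least $1-\varepsilon/4$. Since $R_T\ge-T$ always, we get $\mathbb ER_T>\varepsilon T$. Hence $Q^*>nJ/10$. Lemma 4.3 (ii) gives the conclusion of (iii) for the same budgets. It remains to choose parameters with $nJ$ of the required order.

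In case (i), take
$$n=\lceil\sqrt{\nu\delta}\,\rceil,\qquad r_k=r=n\sqrt{\delta/\nu},\qquad J=\Big\lfloor\frac1{8r^2}\Big\rfloor.$$
Then $\delta_k=\delta\le1/8$ and $\gamma_k=\sqrt{\nu\delta}/n\le1$. If $\nu\delta\le1$, then $n=1$ and $r^2=\delta/\nu\le1/8$. Otherwise $n\le2\sqrt{\nu\delta}$ and $r^2\le4\delta^2\le1/8$. So $J\ge1$, (4.1) holds, and
$$nJ\ge\frac n{16r^2}=\frac\nu{16\delta n}\ge\frac1{32}\min\Big\{\frac\nu\delta,\frac{\sqrt\nu}{\delta^{3/2}}\Big\}.$$

In case (ii), take $n=1$ and
$$r_k^2=\frac\mu{\nu^2}\,q^{k-1},\qquad q=1-\frac{8\mu}\nu\in[\tfrac12,1).$$
Then $\delta_k=(\mu/\nu)q^{k-1}$ and $\delta_1/\delta=\mu/(20K\varepsilon)\ge\varepsilon^{-1/2}$. Let $J$ be the largest index with $\delta_J\ge\delta$. We have $\gamma_1=\sqrt\mu\le1$ and
$$\sum_{j\ge k}r_j^2\le\frac{r_k^2}{1-q}=\frac{\delta_k}{8\mu}.$$
For $k=1$ the last quantity equals $1/(8\nu)$, so (4.1) holds. Finally, $\ln(1/q)\le2(1-q)=128\mu/K$ gives
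$$J\ge\frac{\ln(\delta_1/\delta)}{\ln(1/q)}\ge\frac K{256\mu}\ln\frac1\varepsilon.\qquad\square$$

## 5. Concluding remarks

Taking $\varepsilon=8/\sqrt T$ in Theorem 4.4 gives the cost of regret of optimal order. Under the hypotheses of that theorem, it is $\Theta(\min\{K\sqrt T,\sqrt K\,T^{3/4}\})$ constraint evaluations for a smooth convex constraint, and $\Theta((K/\mu)\ln T)$ for a strongly convex one. So, for fixed $K$, a new linearization is needed in only a vanishing fraction of the iterations. At the same time, the constant $K$ that limits the step-size of MTSEGA must enter linearly at high accuracy, whatever online method is used.

These results concern regret and gap functions, and we make no claim about convergence of the iterates. The lower bounds use infinite dimension and do not exclude better bounds in a fixed dimension. In Theorem 4.4 (iii), the Lipschitz constant of $F$ depends on $K$, $\mu$ and $\varepsilon$.

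We do not know the optimal count for one fixed monotone mapping that can be evaluated only in $C$. Theorem 3.3 gives $O(K/\varepsilon)$ for the gap in (1.4), while a constant mapping needs only $O(\sqrt{K/\varepsilon})$.
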